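\documentclass{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage[title]{appendix}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{Universality in atomic signaling games on networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a signaling game with $n\ge3$ equally likely objects and $n$ symbols, played on a finite connected graph. An agent's fitness is her average success with her neighbors. She imitates the fittest agent in her neighborhood or, rarely, mutates. On the complete graph the stochastically stable states are efficient, and Fox, Touri and Shamma asked what they are on other graphs. We show that, among languages whose speaking and hearing maps are nonconstant, the symmetry of the game is the only restriction. For any symmetric distribution on $k$-tuples of such languages, there is a connected graph on which $k$ groups, comprising almost all agents, speak in the long run exactly the tuples in its support, with frequencies as close as desired to the prescribed ones. In particular, a network can force almost everyone to adopt a language in which two speakers never understand each other. It is NP-hard to decide whether a majority speaks efficient languages in some stochastically stable state. On large dense quasirandom graphs, by contrast, only efficient consensus survives.
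\end{abstract}

\section{Introduction}

Organisms that exchange signals must agree on what the signals mean, and usually no authority can impose the agreement. Signaling games \cite{Lewis} are the standard model of this problem. A language consists of a map from objects to symbols, used for speaking, and a map from symbols to objects, used for hearing. Speaker and hearer are both rewarded when the object is recovered. Since there is no conflict of interest, one may hope that evolution produces a common and efficient language.

In an infinite population this hope can fail, because the replicator dynamics converge to inefficient states from a set of initial conditions of positive measure \cite{Huttegger,Paw08}. Finite populations do better \cite{Paw07}. Fox, Touri and Shamma \cite{FTS} study a finite, or atomic, society whose members imitate the fittest agent and occasionally mutate. With equally many objects and symbols, which is the case considered here, they find that the society spends almost all of its time in agreement on an efficient language as the mutation rate vanishes. In their model everybody interacts with everybody. They leave open the characterization of the stochastically stable states on general graphs.

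Simulations of signaling on fixed networks \cite{Zollman,Wagner} and on evolving ones \cite{Fulker} show that several signaling systems can coexist, but do not determine which states survive rare mutations. Rigorous results on networks mostly concern coordination games with two actions. There the network can affect which convention is selected \cite{JW,AW}; see also the computational study \cite{ABF}. Peski \cite{Peski} and Newton \cite{Newton} give conditions under which agreement on a given convention is stochastically stable whatever the network. In a signaling game, agreement on an efficient language is a strict Nash equilibrium on every connected graph and gives every agent the largest possible payoff. It would be natural to expect such states to be always among the stochastically stable ones.

We show that they need not be, and that almost anything can replace them. Let there be $n\ge3$ objects and $n$ symbols, and let the same graph govern interaction and imitation. The long-run distribution is necessarily invariant under renaming the objects, renaming the symbols, and exchanging the two. Our main theorem is a converse for languages in which neither map is constant. Any invariant joint distribution of the languages of $k$ groups can be produced by a connected graph, exactly in its support and approximately in its probabilities, with the groups making up almost the whole society. The languages may be inefficient, and need not be best responses to themselves. Bergin and Lipman \cite{BL} showed that stochastic stability loses its predictive power if mutation rates may depend on the state. Here all agents have the same payoffs, the same rule and the same constant mutation rate, and only the graph is chosen.

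The graphs we construct are very large and irregular. Some structure is necessary: we also prove that the conclusion of \cite{FTS} holds on all large dense quasirandom graphs, and hence on almost all graphs. Our probabilistic tool is a local form of Ellison's radius--coradius argument \cite{Ellison} for stochastic stability \cite{Young}. The main work is to build a network in which efficient consensus can be dismantled with far fewer mutations than the prescribed pattern.

Section~\ref{sec:games} describes the game and two of its algebraic properties. Section~\ref{sec:dyn} defines the dynamics and proves the main theorem and the hardness result. Section~\ref{sec:mixed} treats quasirandom graphs, Section~\ref{sec:local} treats a variant of the imitation rule, and Section~\ref{sec:end} concludes. The Markov chain argument is in the appendix.

\section{Signaling Games}\label{sec:games}

\subsection{Setup}

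Throughout, there are $n\ge3$ equally likely objects and $n$ symbols, both labeled $1,\dots,n$. A \emph{language} $L=(P,Q)$ consists of a speaking map $P$ and a hearing map $Q$. We call the $2n$ values $P(i),Q(j)$ its \emph{entries}, and write $\cL$ for the set of languages. A language is \emph{proper} if neither map is constant. The payoff of $L$ against $L'=(P',Q')$ is
\[
u(L,L')=\frac1{2n}\Big(\#\{i:Q'(P(i))=i\}+\#\{j:P'(Q(j))=j\}\Big).
\]
In the matrix notation of \cite{FTS} this is $(\tr PQ'+\tr P'Q)/2n$. It is symmetric, and equals the probability of successful communication when roles are assigned at random. Guessing achieves $1/n$. For a set of agents or a distribution of languages $X$, we write $u(M,X)$ for the mean of $u(M,\cdot)$ over $X$.

A language is \emph{aligned} if it equals $(\pi,\pi^{-1})$ for a permutation $\pi$. Let $\cA$ be the set of aligned languages and $e\in\cA$ the identity. For $x\in\cA$, the number $1-u(M,x)$ is the fraction of entries in which $M$ and $x$ differ. Changing one entry of a language changes any payoff by at most $1/2n$. Hence, for $x,y\in\cA$ and $L,M\in\cL$,
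\begin{align}
|u(M,L)-u(x,L)|&\le 1-u(M,x),\label{eq:lip}\\
u(M,x)+u(M,y)&\le 1+u(x,y).\label{eq:tri}
\end{align}
On pairs of aligned languages $u$ is a multiple of $1/n$. Call $x,y\in\cA$ \emph{disjoint} if $u(x,y)=0$. A \emph{Latin family} is a set of $n$ pairwise disjoint aligned languages. Every aligned language lies in one, obtained by shifting its symbols cyclically. Each entry is uniformly distributed over a Latin family, and also over $\cA$. Thus, for every $M\in\cL$ and every Latin family $\cC$,
\begin{equation}\label{eq:mean}
u(M,\cC)=u(M,\cA)=1/n .
\end{equation}

\subsection{Symmetries}

Let $\Gamma$ be the group acting on $\cL$ generated by the permutations of the objects, the permutations of the symbols, and the exchange $(P,Q)\mapsto(Q,P)$. It preserves $u$ and the number of entries in which two languages differ, and it is transitive on $\cA$. The following is essentially Farahat's description of the Hamming isometries of the symmetric group \cite{Farahat}.

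\begin{proposition}\label{prop:rigid}
If $\psi:\cA\to\cA$ satisfies $u(\psi x,\psi y)\le u(x,y)$ for all $x,y$, then $\psi$ is the restriction of an element of $\Gamma$.
\end{proposition}
\begin{proof}
The map is injective, hence bijective. Summing over all pairs shows that every inequality is an equality. Identify aligned languages with permutation matrices, so that $nu$ is the Euclidean inner product. Then $\psi$ extends to a linear isometry of their span, which preserves the polytope of doubly stochastic matrices. For $n\ge3$ the facets of this polytope are the $n^2$ faces on which one matrix entry vanishes. So $\psi$ permutes the sets $\{\pi:\pi(i)=j\}$. Two such sets are disjoint exactly when their cells $(i,j)$ are distinct and share a row or column. The induced permutation of cells therefore maps lines to lines, so it permutes rows and columns and possibly transposes. A permutation is determined by the sets that contain it, and the result follows.
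\end{proof}

\subsection{Best responses}

A language is \emph{nearly aligned} if it differs from an aligned one in exactly one entry. These languages are proper and form a single $\Gamma$-orbit. Let $\hat e$ be the one obtained from $e$ by setting $P(1)=2$. A \emph{recipe} for $L$ is a function
\[
g_L(M)=\sum_{L'}c_{L'}\big(u(M,L')-1/n\big),\qquad c_{L'}\ge0,
\]
such that $g_L(L)=1$ and $g_L(M)<1$ for $M\ne L$. It describes a mixture of languages to which $L$ is the unique best response.

\begin{proposition}\label{prop:recipe}
Every aligned or nearly aligned language has a recipe using only aligned languages. Every proper language has a recipe using only aligned and nearly aligned languages.
\end{proposition}
\begin{proof}
By \eqref{eq:mean}, any function of the displayed form has mean zero over $M\in\cA$. A unique maximum is therefore positive and can be scaled to $1$.

An aligned language is the unique best response to itself. For $\hat e$, consider the doubly stochastic matrix
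\[
D=\frac1{13}\begin{pmatrix}5&6&2\\4&7&2\\4&0&9\end{pmatrix}\oplus I_{n-3}.
\]
By Birkhoff's theorem it is the mean of a mixture of permutation matrices. The payoff of $(P,Q)$ against this mixture is proportional to $\sum_iD_{i,P(i)}+\sum_jD_{Q(j),j}$. The row and column maxima of $D$ show that $\hat e$ is the unique maximizer. The other nearly aligned languages follow by symmetry.

Now let $(P_0,Q_0)$ be proper. Take an aligned language that hears $j$ as $i'$, and change this entry to $i\ne i'$. The payoff of $M=(P,Q)$ against it changes by $([P(i)=j]-[P(i')=j])/2n$, where brackets denote indicators. Summing these differences over all $i\ne i'$, with $j=P_0(i)$, gives a positive multiple of
\[
\sum_i\Big(n\,[P(i)=P_0(i)]-|P_0^{-1}(P(i))|\Big).
\]
Since $P_0$ is not constant, the $i$th term is positive if $P(i)=P_0(i)$, and it is nonpositive otherwise. Add the analogous function of $Q$. We obtain a linear combination of payoffs that is uniquely maximized at $(P_0,Q_0)$, with negative coefficients only on aligned languages. By \eqref{eq:mean}, adding a large common number to all the aligned coefficients changes it only by a constant.
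\end{proof}

We fix such recipes, and $\Delta\in(0,1/2]$ such that $g_L(M)\le1-\Delta$ whenever $M\ne L$.

\section{Evolutionary Dynamics}\label{sec:dyn}

\subsection{The model}

The agents are the $N\ge2$ vertices of a simple, undirected, connected graph. A \emph{state} assigns a language $L_v$ to each agent $v$. Her \emph{fitness} is
\[
f_v=\frac1{\deg v}\sum_{v'\sim v}u(L_v,L_{v'}),
\]
and her \emph{loss} is $1-f_v$. A state is \emph{optimal} if everybody speaks the same aligned language.

Fix a mutation radius $d\ge1$. As in \cite{FTS}, the $d$-\emph{disk} of a language consists of the languages that differ from it in at most $2d$ entries. At each step, every agent $v$ is active with probability $p_v\in(0,1)$. With probability $1-\epsilon$, an active agent \emph{imitates}: she copies the language of a fittest member of her closed neighborhood (her neighbors and herself), with ties broken uniformly. With probability $\epsilon$ she \emph{mutates} to a uniform element of the $d$-disk of her language. All choices are independent. The complete graph gives the model of \cite{FTS}.

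\subsection{Stochastically stable states}

For $0<\epsilon<1$ the chain is irreducible and aperiodic. Its stationary distribution $\mu_\epsilon$ is a rational function of $\epsilon$, and so has a limit $\mu_0$ as $\epsilon\to0$. The states in the support of $\mu_0$ are \emph{stochastically stable}. Applying one element of $\Gamma$ to every agent's language commutes with the dynamics. Hence, on any graph, the joint law under $\mu_0$ of the languages of any $k$ agents is $\Gamma$-invariant. Our main result is the following converse.

\begin{theorem}\label{thm:main}
Let $n\ge3$, $d\ge1$, $k\ge1$ and $\eta>0$. Let $\Pi$ be a $\Gamma$-invariant probability distribution on $k$-tuples of proper languages. There is a connected graph with disjoint sets of agents $V_1,\dots,V_k$, of equal size and together containing at least $(1-\eta)N$ agents, such that for all revision probabilities $p_v\in(0,1)$:
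\begin{enumerate}
\item[(i)] in every stochastically stable state, all members of $V_i$ speak one language $L_i$, for each $i$;
\item[(ii)] the law of $(L_1,\dots,L_k)$ under $\mu_0$ has the same support as $\Pi$, and is within $\eta$ of $\Pi$ in total variation;
\item[(iii)] in every stochastically stable state, the average fitness is within $\eta$ of $1/n$.
\end{enumerate}
\end{theorem}

Thus a nonempty set of $k$-tuples of proper languages is the set of stochastically stable outcomes of some $k$ agents on some connected graph if and only if it is $\Gamma$-invariant. The languages with $u(L,L)=0$ form a nonempty invariant set of proper languages, which gives an extreme case.

\begin{corollary}
For $n\ge3$, $d\ge1$ and $\eta>0$, there is a connected graph on which, in every stochastically stable state, at least a fraction $1-\eta$ of the agents share a language with $u(L,L)=0$.
\end{corollary}

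The proof uses the following terms. The \emph{cost} of a path of the chain is its number of mutations. Any set of agents can be active while the rest stay idle. We can therefore let any chosen agents imitate at no cost, and we can \emph{rewrite} one agent to any language at cost at most $2n$. A \emph{sweep} is a step in which all agents imitate.

Let $w$ assign languages to some set $W$ of agents. An \emph{error} is an agent $v\in W$ who does not speak $w(v)$. A state \emph{agrees} with $w$ if it has no errors. We call $w$ an $r$-\emph{lock} if, in every state with at most $r$ errors and for every $v\in W$, all the fittest members of the closed neighborhood of $v$ speak $w(v)$. The languages outside $W$ are arbitrary in this definition. The next statement is proved in the appendix.

\begin{proposition}\label{prop:lock}
Let $w$ be an $r$-lock. If a stochastically stable state can reach agreement with $w$ at cost at most $r$, then it already agrees with $w$.
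\end{proposition}

Our graph has three parts. A \emph{frame} forces $n!$ communities to speak the $n!$ aligned languages, in an arrangement that is unique up to $\Gamma$. A \emph{circuit} mixes these languages to maintain the other proper languages, and draws a random tuple. A large number of \emph{blocks} pass this tuple on to most of the society.

Sizes are given in terms of a large integer $t$, and are rounded down where necessary. Asymptotic notation refers to $t\to\infty$, with all other parameters fixed, and is uniform over states. Two sets are \emph{joined} if all edges between them are present. There are no edges other than those listed.

\subsection{The frame}

Put $\theta=\frac12+\frac1{16n}$, so that $\frac12<\theta<\frac23$. Fix a Latin family $\cC\ni e$ and a language $\bar e\in\cC\setminus\{e\}$. For distinct $x,y\in\cA$, define $\alpha_{xy}$ by
\begin{equation}\label{eq:alpha}
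\alpha_{xy}\,\frac{1+u(x,y)}2+\frac{1-\alpha_{xy}}n=\frac12 .
\end{equation}
Then $\frac14\le\frac{n-2}{2n-2}\le\alpha_{xy}\le1$, and $\alpha_{xy}=1$ if $x$ and $y$ are disjoint. Let $\omega^{xy}$ be the distribution on $\cA$ that puts mass $\alpha_{xy}/2$ on each of $x$ and $y$, and spreads the remaining mass uniformly over $\cC$. The frame consists of the following agents.
\begin{itemize}
\item For each $x\in\cA$ there is a \emph{community} $K_x$, a clique of $t^{30}$ agents. It contains a set $R_x$ of $t^{24}$ \emph{ports}. Its \emph{bulk} $B_x=K_x\setminus R_x$ contains a set $E_x$ of $t^{29}$ \emph{envoys}.
\item A set $Y$ of $t^{30}(1-\theta)/\theta$ \emph{visitors} is joined to all communities.
\item A clique $J$ of $t^{15}$ \emph{jammers} is joined to $Y$ and to all communities.
\item Three \emph{hubs} $h_0,h_1,h_2$ are joined to a common set of $t^{46}$ \emph{followers}. In addition, $h_1$ is joined to $J$ and $h_2$ is joined to $Y$.
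\item The union of the bulks is divided into $O(t^2)$ cells of at most $t^{28}$ agents. For each cell and each pair $\{x,y\}$ there is a \emph{broker}, joined to that cell and, for each $z$, to $\omega^{xy}(z)\,t^{29}$ members of $E_z$.
\end{itemize}
The rest of the graph will be attached only to ports, and each port will have $O(t^{26})$ neighbors outside the frame. So a member of $K_x$ who speaks $M$ has fitness
\begin{equation}\label{eq:comm}
\theta\,u(M,K_x)+(1-\theta)\,u(M,Y)+o(1).
\end{equation}
Up to $o(1)$, a broker's fitness is determined by the envoys assigned to her. Let $w_1$ assign the language $x$ to $B_x$, for every $x\in\cA$.

\begin{claim}\label{cl:safe}
The assignment $w_1$ is a $t^{25}$-lock. More precisely, suppose there are at most $t^{25}$ errors. Then the members of $K_x$ who speak $x$ have fitness at least $\theta-o(1)$, and are fitter by $\Omega(1)$ than the other members of $K_x$. All visitors, jammers and brokers have fitness at most $\frac12+o(1)$.
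\end{claim}
\begin{proof}
The lower bound follows from \eqref{eq:comm}. By \eqref{eq:lip}, the advantage of $x$ over $M\ne x$ in $K_x$ is at least $(2\theta-1)(1-u(M,x))-o(1)$. By \eqref{eq:mean}, a visitor has fitness $1/n+o(1)$. Since $|Y|<t^{30}$, a jammer has fitness at most $(1+n!/n)/(1+n!)+o(1)<\frac12$. A broker has fitness at most $\frac12+o(1)$ by \eqref{eq:tri}, \eqref{eq:mean} and \eqref{eq:alpha}. Members of $B_x$ have no other neighbors.
\end{proof}

Next we show that the visitors can be controlled cheaply.

\begin{claim}\label{cl:steer}
From any state and for any $c\in\cA$, all visitors can be made to speak $c$ at cost $O(1)$, with only visitors, jammers, hubs and followers changing language.
\end{claim}
\begin{proof}
First, the hubs and followers can be set to any aligned language $a$. Rewrite the three hubs to $a$. A follower who speaks $M$ then has fitness $u(M,a)$, and the fitness of $h_0$ is the mean of these numbers. So a least fit follower can copy a hub. We repeat this until all followers speak $a$. At that point $h_1$ has loss $O(t^{-31})$ and $h_2$ has loss $O(t^{-16})$.

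Let $U$ consist of the jammers, visitors and communities. Its members have degree $O(t^{30})$. Rewrite two jammers to $e$ and $\bar e$. By \eqref{eq:tri}, every member of $U$, including these two, has loss $\Omega(t^{-30})$. Whenever the hubs and followers have been set to an aligned language, $h_1$ is therefore the fittest agent seen by any jammer. Using $a=e$ and then $a=\bar e$, convert half of the remaining jammers to each language. Now every member of $U$ has loss $\Omega(t^{-15})$. Set the hubs and followers to $c$ and let the visitors imitate. They all copy $h_2$.
\end{proof}

\begin{claim}\label{cl:reach}
Every state can reach agreement with $\gamma w_1$, for some $\gamma\in\Gamma$, at cost $O(t^{24})$.
\end{claim}
\begin{proof}
To \emph{prepare with} $c\in\cA$ means to set the visitors to $c$, and then to rewrite every jammer, broker and port so that her fitness is at most $1/n+o(1)$. Such a language exists for each of them by \eqref{eq:mean}. The choices do not interfere, because these agents form a vanishing fraction of one another's neighbors. A preparation costs $O(t^{24})$. We use $O(1)$ preparations and $O(t^2)$ further rewritings.

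\emph{Step 1: aligning each bulk.} Fix $x$, prepare with $e$, and rewrite one member of $B_x$ to $e$. Her fitness is at least $1-\theta-o(1)$, and $1-\theta>1/n$, so she is fitter than all brokers. Apart from brokers, all members of $B_x$ have the same closed neighborhood. They can therefore all copy the same agent, and then speak one language $L=(P,Q)$.

Suppose $L$ is not aligned. The pairs $(i,j)$ with $P(i)=j$ and $Q(j)=i$ form a partial matching. Extend it to a permutation, which defines $c\in\cA$ with $u(c,L)\ge u(L,L)$. Prepare with $c$ and rewrite one member of $B_x$ to $c$. Up to $o(1)$, her fitness is $\theta u(c,L)+1-\theta$, whereas the other members of $B_x$ have $\theta u(L,L)+(1-\theta)u(L,c)$. She is fitter than they are, and fitter than the jammers, brokers and ports. The visitors also speak $c$, so all of $B_x$ copies $c$. After doing this for each $x$, every bulk $B_x$ speaks some $\psi(x)\in\cA$.

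\emph{Step 2: writing through brokers.} Suppose that each $B_z\setminus E_z$ speaks an aligned language $\psi(z)$, and that the brokers of some pair would have fitness $\theta+\Omega(1)$ if they spoke $M$. Let $a\in\cA$. We show that any set of agents in the bulks with $\psi(z)=a$ can be switched to $M$, with no other bulk member changing.

Take a Latin family containing $a$. By \eqref{eq:mean}, one of its other $n-1$ members, say $c$, satisfies
\[
\frac1{n!}\sum_z u(c,\psi(z))\le\frac1{n-1}\le\frac12 .
\]
Prepare with $c$. The visitors have fitness at most $\frac12+o(1)$. By \eqref{eq:tri} and \eqref{eq:comm}, every member of a community with $\psi(z)=a$ has fitness at most $\theta+o(1)$, whatever she speaks. Rewrite the brokers of the given pair to $M$. Each chosen agent is adjacent to one of them, so when the chosen agents imitate simultaneously, they all adopt $M$.

\emph{Step 3: reaching consensus.} If the map $\psi$ from Step 1 comes from $\Gamma$, we are done. Otherwise we find a pair whose brokers can write. If $u(\psi x,\psi y)>0$ for some distinct $x,y\in\cC$, the brokers of this pair get at least $\frac12+\frac1{2n}-o(1)$ by speaking $\psi(x)$. If not, $\psi(\cC)$ is a Latin family. By Proposition~\ref{prop:rigid}, some pair has $u(\psi x,\psi y)\ge u(x,y)+1/n$. By speaking $\psi(x)$, its brokers get, up to $o(1)$,
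\[
\alpha_{xy}\frac{1+u(\psi x,\psi y)}2+\frac{1-\alpha_{xy}}n\ \ge\ \frac12+\frac{\alpha_{xy}}{2n}\ \ge\ \theta+\frac1{16n}.
\]
In either case, use Step 2 to switch the bulks to $\psi(x)$ one after another. These switches can only increase the brokers' payoff from $\psi(x)$. All bulks now speak one aligned language, and by symmetry we may assume that it is $e$.

\emph{Step 4: leaving consensus.} The brokers of the pair $\{e,\bar e\}$ are assigned envoys only from $E_e\cup E_{\bar e}$. If these envoys all speak $M$, and $u(M,M')\ge\frac23$, then Step 2 with $a=e$ switches them all to $M'$. If two permutations $\pi,\pi'$ differ by a transposition, then $(\pi,\pi'^{-1})$ has payoff $1-1/n\ge\frac23$ against both of the corresponding aligned languages. So these envoys can be led to any $x\in\cA$ in $O(1)$ moves. The brokers then get $1-o(1)$ from $x$, and can switch $B_x$ to $x$.

Do this for every $x\ne e$, taking $\bar e$ last. Only the envoys in $E_e$ remain wrong. Prepare with $e$ and let them imitate. They adopt $e$, and the state agrees with $w_1$.
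\end{proof}

\subsection{The circuit and the blocks}

All $d$-disks have the same cardinality; let $q\le\frac12$ be its reciprocal. Let $\beta\in\{0,1\}^b$ have independent coordinates, each equal to $1$ with probability $q$. Every value of $\beta$ has probability at most $(1-q)^b$. For large $b$ we can therefore fix a map $F=(F_1,\dots,F_k)$ from $\{0,1\}^b$ onto the support of $\Pi$ such that the law of $F(\beta)$ is within $\eta$ of $\Pi$. The circuit will generate $\beta$ and compute $F(\beta)$.

\paragraph{Components.}
The \emph{crowd} is a single clique made of parts $Z_x$, $x\in\cA$, of $t^{26}$ agents each. The part $Z_x$ is joined to $R_x$ and is intended to speak $x$. A \emph{display} is an independent set of $\Theta(t^{25})$ agents joined to the whole crowd. A \emph{school} is a clique of $t^{24}$ agents with an intended language, and a \emph{selector} is a single agent.

Schools and selectors are called \emph{units}. Each unit has a level in $\{1,2,3,4\}$ and \emph{leads} some displays, which means that it is joined to them. It also has an \emph{excess function}
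\begin{equation}\label{eq:excess}
\phi(M)=\sum_Xc_X\big(u(M,X)-1/n\big),\qquad c_X\ge0,\quad \bar c:=\sum_Xc_X\le\tfrac12 .
\end{equation}
Here $X$ runs over crowd parts and over displays led from smaller levels. To implement $\phi$, order the agents in each such set and choose a constant $\lambda$ for the unit. Join the unit to the first $\lambda c_Xt^{25}$ agents of each display $X$, and to the first $\lambda(c_{Z_x}+(1-\bar c)/n!)\,t^{25}$ agents of each $Z_x$. We say that the unit \emph{reads} these agents, and $u(M,X)$ in \eqref{eq:excess} refers to the agents read. The \emph{height} of a school is the value of $\phi$ at its own language, when everything it reads speaks as intended.

\paragraph{Levels.}
Let $\kappa$ and $\zeta$ be small positive constants. When a recipe is used in an excess function, its weight on an aligned language $x$ is placed on $Z_x$, and its weight on a nearly aligned language $L$ is placed on the display $D_L$ defined next.
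\begin{enumerate}
\item For each nearly aligned $L$, a school with language $L$ and excess $\kappa g_L$ leads a display $D_L$, intended to speak $L$. These schools read only the crowd. All further displays are called \emph{variable}.

\item There are selectors $S_1,\dots,S_b$ with excess $\kappa^2g_{\hat e}$, and a school $H$ with language $e$ and excess $\kappa^2(1-\Delta/2)g_e$. The school $H$ is also joined to $R_e$ and to all selectors. Put $\beta_j=1$ if $S_j$ speaks $\hat e$, and $\beta_j=0$ otherwise. Both $S_j$ and $H$ lead a display $X_j$, intended to speak $\hat e$ if $\beta_j=1$ and $e$ if $\beta_j=0$.

\item For each proper $L=(P,Q)$, choose proper languages $M_0,M_1$ whose hearing map is the transposition $(1\,2)$, with $u(L,M_1)>u(L,M_0)$. These exist because $Q$ is not constant: the count $\#\{i:Q(P'(i))=i\}$ is $0$ for some $P'$ and at least $2$ for another, while it is $1$ for every constant $P'$. The choice of hearing map gives $u(M_i,\hat e)-u(M_i,e)=1/2n$. For each $j$, take a school with language $M_0$ and height $\kappa^3$, and a school with language $M_1$ that reads $X_j$ and has height $\kappa^3+\zeta(\beta_j-\frac12)$. Both lead a display $X_{j,L}$, intended to speak $M_{\beta_j}$.

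\item For each $i\le k$ and $\sigma\in\{0,1\}^b$, there is a school $(i,\sigma)$ with language $L=F_i(\sigma)$. It reads the displays $X_{j,L}$ with $\sigma_j=1$, and has height
\begin{equation}\label{eq:height}
\kappa^4+\zeta\sum_j\sigma_j\big(\beta_j-\tfrac12\big).
\end{equation}
\end{enumerate}
The heights at levels $\ell=3,4$ are obtained as follows. The payoff of the school's language $L'$ against each variable display that it reads increases by some $\delta\ge1/2n$ when the corresponding bit changes from $0$ to $1$. Give that display the weight $\zeta/\delta$. Then add $c\,g_{L'}$, choosing $c$ to produce the stated constant term. Both $|c-\kappa^\ell|$ and the total weight on variable displays are at most $3nb\zeta$.

\paragraph{Blocks.}
There are $t^{23}$ blocks, and each contains the following agents.
\begin{itemize}
\item For each $x\in\cA$, there are $t^2$ \emph{crowd delegates}, joined to the crowd and to $R_x$. They are intended to speak $x$.
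\item For each school of level 4, there are $t$ \emph{school delegates}, joined to that school and to the agents it reads. They are intended to speak its language.
\item For each $i\le k$, there are $t^{24}$ \emph{citizens} of type $i$. They are joined to all crowd delegates of the block and to the block's delegates of the schools $(i,\sigma)$, for all $\sigma$.
\end{itemize}
Let $V_i$ be the set of all citizens of type $i$. The graph is connected, $|V_i|=t^{47}$, and only $O(t^{46})$ agents are not citizens.

\paragraph{Constants.}
Suppose that at most $t^{24}$ members of the crowd deviate from their intended languages. Apart from the agents it reads and the displays it leads, a member of a unit has $O(t^{24})$ neighbors, and the same holds for a school delegate. For any constant $\xi>0$ we can therefore arrange, using \eqref{eq:mean}, that for large $t$ such an agent speaking $M$ has fitness within $\xi$ of $1/n+\phi(M)$. To do so, treat the levels in the order $4,3,2,1$. When a level is reached, all units reading its displays have been implemented. Fix the sizes of those displays large enough for these readers. Then choose $\lambda$ so large that the displays led by a unit make up less than a fraction $\xi/2$ of its neighbors.

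Choose $\kappa\le1/20$ so that every $\kappa g_L$ has total weight at most $1/20$. Then choose $\zeta$ small compared with $\Delta\kappa^4/nb$, then $\xi<\zeta/10$, and finally $t$ large. The following statements then hold.
\begin{itemize}
\item[(A)] If the crowd has at most $t^{24}$ deviating members, then crowd members, display members and crowd delegates have fitness $1/n+o(1)$. Members and delegates of units of level $\ell$ have fitness at most $1/n+\kappa^{\ell-1}/10<\frac12$. These bounds hold whatever the agents outside the crowd speak.
\item[(B)] Suppose also that each $D_L$ has at most $t^{24}$ deviating members; this is not needed for $\ell=1$. Then the members and delegates of a school of level $\ell$ who speak its language have fitness at least $1/n+\kappa^\ell/2$, and are fitter than those who do not. This holds whatever the variable displays speak.
\end{itemize}
Let $w_2$ assign $x$ to $K_x\cup Z_x$, assign $L$ to $D_L$, and assign to each school its language. For a given block, let $w_3$ extend $w_2$ by the intended languages of the delegates of that block.

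\begin{claim}\label{cl:circuit}
The assignment $w_2$ is a $(t^{24}-1)$-lock. Every state that agrees with $w_1$ can reach agreement with $w_2$ at cost $O(t^{23})$.
\end{claim}
\begin{proof}
With fewer than $t^{24}$ errors, every school and every $R_x$ contains a correct agent. By (A), all members of the circuit and all delegates have fitness below $\frac12$. Claim~\ref{cl:safe} therefore gives the lock condition in the communities. It also gives it in $Z_x$ and $H$, whose fittest neighbors are correct ports. A member of any other school sees only its members, its delegates, and agents of fitness $1/n+o(1)$, so (B) applies. A member of $D_L$ sees the crowd, the school that leads $D_L$, and members or delegates of units of level at least $2$. By (A) and (B), the fittest of these are correct members of the leading school.

Now start in agreement with $w_1$. Rewrite the first $2t^{23}$ agents of $Z_e$, half to $e$ and half to $\bar e$, and keep them idle. Every member of the circuit and every delegate is adjacent to all of these agents other than herself, and has degree $O(t^{26})$. By \eqref{eq:tri}, her loss is $\Omega(t^{-3})$.

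For each $x$ in turn, set the visitors to $x$ by Claim~\ref{cl:steer}. The members of $B_x$ have loss $O(t^{-6})$. Together with Claim~\ref{cl:safe}, this shows that the ports in $R_x$ adopt $x$ when they imitate. These ports then have loss $O(t^{-4})$, so the members of $Z_x$ that are not being kept idle adopt $x$ as well. Afterwards, rewrite the idle agents to $e$.

The crowd is now correct. In each school of level 1, rewrite one member to its language. By (A) and (B), the rest of the school copies her, and then $D_L$ copies the school. The school $H$ copies the ports. In each remaining school, rewrite one member and let the others imitate.
\end{proof}

\begin{claim}\label{cl:block}
For each block, $w_3$ is a $(t-1)$-lock. Every state that agrees with $w_2$ can reach agreement with $w_3$ at cost $O(1)$.
\end{claim}
\begin{proof}
With fewer than $t$ errors, \eqref{eq:mean} shows that the citizens of the block have fitness $1/n+O(1/t)$, whatever they speak. So the fittest agents seen by a crowd delegate are correct ports, and by (B) the fittest agents seen by a school delegate speak the language of her school. Claim~\ref{cl:circuit} covers the remaining agents.

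Starting in agreement with $w_2$, rewrite two crowd delegates of the block to $e$ and $\bar e$. Its citizens then have loss $\Omega(t^{-2})$. For each $x$ in turn, set the visitors to $x$. The ports in $R_x$ have loss $O(t^{-4})$, so the other crowd delegates joined to them adopt $x$. Rewrite the first two delegates to their intended languages. The citizens now have fitness $1/n+o(1)$, and the school delegates become correct by imitation.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $w$ be the union of the assignments $w_3$ over all blocks. It is a $1$-lock. All the claims remain valid after applying an element of $\Gamma$. Apply Proposition~\ref{prop:lock} first with Claims~\ref{cl:safe} and~\ref{cl:reach}, then with Claim~\ref{cl:circuit}, and then with Claim~\ref{cl:block} for each block separately. We conclude that every stochastically stable state agrees with $\gamma w$ for some $\gamma\in\Gamma$.

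Consider a selector in a state with at most one error for $w$. Up to $\xi+o(1)$, her fitness exceeds $1/n$ by $\kappa^2$ if she speaks $\hat e$, and by at most $\kappa^2(1-\Delta)$ otherwise. Her fittest neighbors are correct members of $H$, whose excess is $\kappa^2(1-\Delta/2)$ to the same accuracy. Hence
\begin{equation}\label{eq:selector}
\text{an imitating selector keeps $\hat e$ if she speaks it, and otherwise adopts $e$.}
\end{equation}

Start in agreement with $w$ and perform four sweeps. After the first, every selector speaks $e$ or $\hat e$. By (A) and (B), a variable display copies the fitter of its two leaders. So each $X_j$ speaks as intended after the second sweep, and each $X_{j,L}$ does so after the third. The height \eqref{eq:height} is maximized at $\sigma=\beta$, with a margin of $\zeta/2$. After the fourth sweep, all of $V_i$ therefore speaks $F_i(\beta)$. Call a state with all these properties \emph{settled}. The same comparisons show that a settled state remains settled as long as there is no mutation.

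Stochastically stable states are recurrent for $\epsilon=0$, since $\mu_0$ is stationary for that chain. Consequently a stochastically stable state with at most one error for $\gamma w$ is the image under $\gamma$ of a settled state. This proves (i). It also proves (iii), because the citizens have fitness $1/n+o(1)$ and form a fraction $1-o(1)$ of the society.

For (ii), fix the graph and let $\epsilon\to0$. Start the chain from $\mu_\epsilon$ and run it for $T=\lfloor\epsilon^{-3/2}\rfloor$ steps. With probability tending to one, both the first and the last state are stochastically stable. Choose $\gamma$ such that the first state agrees with $\gamma w$, and view the whole run through $\gamma^{-1}$. The probability that two mutations occur without a sweep between them is $O(T\epsilon^2)\to0$. Outside this event there is never more than one error, so the selectors evolve as independent chains governed by \eqref{eq:selector} and their own mutations.

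With probability tending to one, each of these chains mutates during the run, and the revision preceding its last mutation is an imitation. That last mutation then starts from $e$ or $\hat e$. In both cases it produces $\hat e$ with probability exactly $q$, and this determines the final value of $\beta_j$. In the limit, the final bits are therefore independent with mean $q$, and the final languages of the groups are $\gamma F(\beta)$.

The last state has law $\mu_\epsilon$. So under $\mu_0$, the $\Gamma$-orbit of $(L_1,\dots,L_k)$ has the same law as the orbit of $F(\beta)$. Both $\Pi$ and the law of $(L_1,\dots,L_k)$ are $\Gamma$-invariant, and hence uniform on each orbit. Statement (ii) now follows from the choice of $F$. \qed

\subsection{Discussion}

No agent in the construction gains by differing from her neighbors. The source of diversity is the broker, who talks to several communities. When their languages are too similar, she can be understood in all of them and becomes worth imitating, so her mutations spread. When they are sufficiently different, no language serves her well and she is ignored. Similar languages thus keep changing, while dissimilar ones are preserved. Inefficient languages can then be maintained as best responses to mixtures of the preserved ones.

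The construction also shows that the long-run outcome can be hard to compute from the graph.

\begin{corollary}
Fix $n\ge3$ and $d\ge1$. It is NP-hard to decide, given a connected graph, whether a majority of the agents speak aligned languages in some stochastically stable state.
\end{corollary}
\begin{proof}
Take a 3-CNF formula with $b$ variables and $m$ clauses. Let $k=1$ and fix a proper unaligned language $L$. At level 3, duplicate each $X_{j,L}$ and its two schools with the roles of $M_0$ and $M_1$ exchanged. This provides a display for the negated bit. Replace level 4 by one school with language $e$ and height $\kappa^4$ and, for each clause, one school with language $L$ and height $\kappa^4+\zeta(f-\frac52)$. Here $f$ is the number of literals of the clause that are false under $\beta$. In a settled state the citizens speak an aligned language exactly when $\beta$ satisfies the formula. The proof above shows that, up to $\Gamma$, all stochastically stable states are settled and every $\beta$ occurs in one of them.

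No school reads more than three variable displays. Hence $\kappa,\zeta,\xi$, the display sizes divided by $t^{25}$, and the constants $\lambda$ can be chosen to depend only on $n$, except that $H$ needs $\lambda=O(b)$. There are $O(b+m)$ units and displays. The fractions of neighbors neglected in our estimates are thus $O((b+m)/t)$, and all the comparisons hold when $t$ is a large constant multiple of $b+m$. The graph can be constructed in polynomial time.
\end{proof}

\section{Quasirandom graphs}\label{sec:mixed}

Theorem~\ref{thm:main} relies on different agents facing very different mixtures of languages. We now consider graphs on which this cannot happen. Call a graph on $N$ vertices $(p,\delta)$-\emph{mixed} if its minimum degree is at least $pN$ and, for every set $S$ of vertices, all but at most $\delta N$ vertices have a fraction of neighbors in $S$ within $\delta$ of $|S|/N$. This is a form of quasirandomness \cite{CGW}. For fixed $p'>p$ and $\delta>0$, the random graph $G(N,p')$ has this property with probability tending to one, by Hoeffding's inequality and a union bound over pairs of vertex sets.

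\begin{theorem}\label{thm:mixed}
For $n\ge3$ and $p>0$, there are $\delta>0$ and $N_0$ with the following property. On every $(p,\delta)$-mixed graph with at least $N_0$ vertices, and for every $d\ge1$, the stochastically stable states are exactly the optimal states.
\end{theorem}
\begin{proof}
Constants in this proof depend only on $n$ and $p$. Each optimal state is an $r$-lock for $r=\lfloor pN/4n\rfloor$. Indeed, with at most $r$ errors, a correct agent has loss at most $1/4n$, an incorrect one has loss at least $(1-1/4n)/2n$, and everybody has a correct neighbor.

Let $\nu>0$ be small. Let $\sigma$ be the distribution of languages in the society, and let $M$ be a proper language that maximizes $u(\cdot,\sigma)$ up to $O(1/N)$. We show that if $\delta$ and $1/N$ are small compared with $\nu$, then any set of agents can be switched to $M$ at cost $O(\nu N)$, leaving the others as they were.

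Normalize the weights in the recipe for $M$ and add a little mass on $M$. This gives a distribution $\tau$ and a constant $c>0$ with $\tau(M)\ge c$ and $u(M,\tau)\ge u(M',\tau)+c$ for all $M'\ne M$. Rewrite $O(\nu N)$ agents so that the distribution becomes $(1-\nu)\sigma+\nu\tau$, up to $O(1/N)$. Call an agent \emph{typical} if the mixing condition holds at her for the set of speakers of each language. Rewrite the $O(\delta N)$ other agents to $M$. Every typical agent still sees the distribution $(1-\nu)\sigma+\nu\tau$, up to $O(\delta+1/N)$. So she has a typical neighbor who speaks $M$, and that neighbor is fitter than every agent who does not speak $M$. The chosen agents can therefore adopt $M$ by imitation. Finally, restore the rewritten agents outside the chosen set.

We apply this four times. First switch everybody to a proper best response to $\sigma$. One exists because the two maps can be optimized separately, and a constant map earns the mean payoff of all maps. Any single language has a best response $(\pi,\rho)$ in which both maps are permutations: choose a right inverse of each of its maps on that map's image, and extend to bijections. Switch everybody to $(\pi,\rho)$. Next switch half of the society to the best response $(\rho^{-1},\pi^{-1})$. Against the equal mixture of these two languages, the entries $P(i)=\pi(i)$ and $Q(j)=\pi^{-1}(j)$ are optimal. So we can switch everybody to $(\pi,\pi^{-1})$.

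For small $\nu$ the total cost is at most $r$. By Proposition~\ref{prop:lock}, every stochastically stable state is optimal. Since $\Gamma$ is transitive on the optimal states, all of them are stochastically stable.
\end{proof}

\section{Localized competition dynamics}\label{sec:local}

A second rule in \cite{FTS} lets agents imitate the fittest member of a random sample. We consider the following version on a graph. An imitating agent $v$ samples each neighbor $v'$ independently with probability $p_{vv'}>0$, and copies a fittest agent among the sample and herself. Activation and mutation are as before. We do not claim the whole of Theorem~\ref{thm:main} for this rule, but the contrast between the two kinds of graph persists.

\begin{theorem}
Let $n\ge3$ and $d\ge1$. Under localized competition, Theorem~\ref{thm:mixed} remains true. There is also a connected graph on which all $n!$ aligned languages are spoken in every stochastically stable state.
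\end{theorem}
\begin{proof}
Every path of the original dynamics remains possible at the same cost, since an agent may sample all of her neighbors. Redefine a sweep as a step in which everybody imitates with a full sample. For the locks in Claim~\ref{cl:safe} and Theorem~\ref{thm:mixed}, a correct agent is strictly fitter than every neighbor who speaks another language, as long as the number of errors is within the stated bound. So imitation creates no errors, and a sweep removes all of them. These are the only properties of a lock used in the proof of Proposition~\ref{prop:lock}. The first statement follows. For the second, take the frame alone and apply Claims~\ref{cl:safe} and~\ref{cl:reach}.
\end{proof}

\section{Concluding Remarks}\label{sec:end}

With $n\ge3$ objects and as many symbols, imitation and rare mutations produce efficient communication on large dense quasirandom graphs. On general connected graphs they can produce any symmetric pattern of proper languages. Finiteness and connectedness of the society therefore do not suffice to explain efficient signaling.

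Our graphs are far too large to simulate, and we have not tried to reduce their size. The mutation rate tends to zero after the graph is fixed. It would be interesting to know whether efficient consensus can fail to be stochastically stable on trees, on regular graphs, or on graphs of small degree. We have also not treated the case $n=2$, unequal numbers of objects and symbols, or fitness defined as total rather than average payoff.

\begin{appendices}
\section{Locks and Stochastic Stability}

\begin{proof}[Proof of Proposition~\ref{prop:lock}]
Let $U$ be the set of states that agree with $w$. Suppose that $s\notin U$ can reach $U$ at cost at most $r$. We show that $\mu_0(s)=0$. In a state with at most $r$ errors, only a mutation can create an error, and a sweep leads to $U$. If $s$ has at most $r$ errors, it is therefore transient for $\epsilon=0$, and $\mu_0(s)=0$.

Suppose that $s$ has more than $r$ errors. Let $T_A$ be the first positive time at which the chain is in $A$. The chain observed only on $U\cup\{s\}$ has stationary distribution proportional to $\mu_\epsilon$. Its balance equation at $s$ is
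\[
\mu_\epsilon(s)\,\mathbb P_s(T_U<T_{\{s\}})=\sum_{y\in U}\mu_\epsilon(y)\,\mathbb P_y(T_{\{s\}}<T_U).
\]
There is a path from $s$ to $U$ of cost at most $r$ that does not revisit $s$. So the probability on the left is $\Omega(\epsilon^r)$.

Starting in $U$, the chain can reach $s$ before returning to $U$ only if at least $r+1$ mutations occur before the first sweep. For $\epsilon\le\frac12$, the steps are independently sweeps with probability at least some $c\in(0,1)$. A union bound over the agents and times of $r+1$ mutations, the last of which occurs at step $j$, bounds each probability on the right by
\[
\epsilon^{r+1}\sum_{j\ge1}(Nj)^{r+1}(1-c)^{j-r-1}=O(\epsilon^{r+1}).
\]
Hence $\mu_\epsilon(s)=O(\epsilon)$.
\end{proof}
\end{appendices}

\end{document}
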